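\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem*{remark*}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\Las}{\mathrm{Las}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\W}{\mathcal{W}}

\begin{document}

\title{Sharp Lasserre Lower Bounds for\\ Finite-Valued Constraint Satisfaction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dawar and Wang proved that a finite-valued constraint language is either solved by its basic linear programming relaxation or requires $\Omega(n)$ levels of the Lasserre hierarchy. The hidden constant depends on the language in an unspecified way. We give a sharp form of this dichotomy. Every language of the second kind over a domain of size $d$ requires at least $\lfloor n/(2d+2)\rfloor$ levels, and below that level its integrality gap is an $\Omega(1/n^2)$ fraction of the total weight. Conversely, for each $d$ there is such a language whose gap is exponentially small at level $(1+\delta)n/(2d-2)+2$, for any $\delta>0$, and is zero at level $\lfloor n/(d-1)\rfloor+2$. Every hard Boolean language requires exactly $n/2+O(1)$ levels. We also show that a constant gap survives $cn/d$ levels, for an absolute constant $c>0$.

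The lower bounds come from a new criterion for tractability: the basic linear program solves a core language if, and only if, the edges of a polyhedron formed from its one-variable restrictions can be oriented consistently. When they cannot, Max-Cut can be encoded with at most $d+1$ variables per vertex and none per edge.
\end{abstract}

\section{Introduction}\label{sec:intro}

A standard way to attack a combinatorial optimization problem is to write it as a 0--1 program and solve a convex relaxation. The simplest choice is a linear program. The Lasserre hierarchy~\cite{Las01} strengthens it by a sequence of semidefinite programs, in which level $t$ has size $n^{O(t)}$ and level $n$ is exact. It is then natural to ask at which level a given problem is first solved.

We study this question for finite-valued constraint satisfaction problems, which include all maximum constraint satisfaction problems. Thapper and \v{Z}ivn\'y~\cite{TZ16} showed that a finite-valued language is either solved by the basic linear programming relaxation (BLP) or is NP-hard. We call a language \emph{hard} if the BLP does not solve it. Dawar and Wang~\cite{DW} proved that every hard language requires $\Omega(n)$ Lasserre levels, generalizing lower bounds of Grigoriev~\cite{Gri01b} and Schoenebeck~\cite{Sch08}. Their dichotomy has since been extended to decision problems~\cite{AO19} and to languages with infinite costs~\cite{TZ18}. Lower bounds on the level also yield lower bounds on the size of arbitrary semidefinite relaxations~\cite{LRS15,KL26}.

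These dichotomies do not say how large a fraction of $n$ is needed. Their proofs replace each constraint of a hard instance by a gadget, and the constant depends on the size of that gadget. Much more is known for Max-Cut, where the answer is $\lceil n/2\rceil$ by results of Laurent~\cite{Lau03} and of Fawzi, Saunderson and Parrilo~\cite{FSP16}.

We prove a bound of this precision for all languages. Over a domain of size $d$, every hard language requires $\lfloor n/(2d+2)\rfloor$ levels, whatever the arities and values of its functions. For integrality gaps of inverse polynomial size, the constant is optimal up to the factor $(d+1)/(d-1)$. For exact solution with unrestricted weights it is optimal up to twice that factor. For Boolean languages we determine the level of every language up to an additive constant.

The main step is structural. The known hardness condition~\cite{TZ16} refers to all functions that the language can express with auxiliary variables. We show that, for a core, it suffices to inspect the functions obtained by substituting constants and at most two variables into a single member of the language. The unary ones single out certain pairs of domain elements, and the binary ones prescribe how these pairs must be oriented relative to each other. If the prescriptions are consistent, the BLP is exact. If not, they contain a contradictory cycle of length at most $d+1$, and this cycle encodes one vertex of a Max-Cut instance.

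Graphs of oriented pairs were used by Takhanov~\cite{Tak10} and by Kolmogorov and \v{Z}ivn\'y~\cite{KZ13} for languages containing all unary functions. The pairs defined by expressible unary functions, and their geometry, are central in~\cite{TZ16}. For graph metrics, orientability appears in the hardness results of Karzanov~\cite{Kar98} and in the algorithms of Hirai~\cite{Hir16}, who also relates tractability to convexity of Lov\'asz extensions along geodesics~\cite{Hir18}. Our criterion extends this picture to arbitrary finite-valued languages. Its proof does not use the dichotomy theorem of~\cite{TZ16}.

Section~\ref{sec:background} fixes definitions and the results we quote, and Section~\ref{sec:result} states the theorems. The criterion is proved in Section~\ref{sec:twists} and the encoding is given in Section~\ref{sec:express}. Sections~\ref{sec:lower} and~\ref{sec:upper} contain the lower and upper bounds.

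\section{Background}\label{sec:background}

\textbf{Notation.} We write $[P]$ for $1$ if $P$ holds and $0$ otherwise. Vectors are compared coordinatewise. For a function $u$ on a finite set, $\min u$ is its least value.

\subsection{Valued Constraint Satisfaction}

\begin{definition}
A \emph{language} $\Gamma$ over a finite domain $D$ is a finite set of functions $f:D^r\to\mathbb{Z}_{\ge0}$, of various arities $r$. An \emph{instance} $I$ has a set $V$ of variables and a list of constraints $(\bar v,f,w)$, with scope $\bar v\in V^r$, function $f\in\Gamma$ and weight $w\in\mathbb{Z}_{>0}$. The cost of $h:V\to D$ is $\Val_I(h)=\sum w\cdot f(h(\bar v))$. We write $\Opt(I)$ for the least cost and $\|I\|$ for the sum of the weights.
\end{definition}

We minimize, as in~\cite{TZ16}. Replacing $f$ by $\max f-f$ gives the maximization problems of~\cite{DW} and preserves additive integrality gaps.

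A solution of the BLP consists of a distribution on $D$ for each variable and a distribution on the assignments to each scope, with matching marginals. The objective is the expected cost. The BLP \emph{solves} $\Gamma$ if its optimum is $\Opt(I)$ for every instance $I$.

An $m$-ary \emph{fractional polymorphism} of $\Gamma$ is a random operation $\varphi:D^m\to D$, applied to tuples coordinatewise, such that
\[
\mathbb{E}\,f(\varphi(x^1,\dots,x^m))\le \tfrac1m\big(f(x^1)+\dots+f(x^m)\big)
\]
for all $f\in\Gamma$ and all tuples $x^1,\dots,x^m$. A binary one is \emph{symmetric} if $\varphi(a,b)=\varphi(b,a)$ always holds. Let $\mathcal{S}(\Gamma)$ be the set of operations that have positive probability in some unary fractional polymorphism. The language is a \emph{core} if all of these are injective. A \emph{core of} $\Gamma$ is a core obtained by restricting $\Gamma$ to the image of a member of $\mathcal{S}(\Gamma)$. Every language has one.

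We use the following facts. The first is from~\cite{KTZ15}, and the others are Lemmas~3, 7 and~5 of~\cite{TZ16}.

\begin{theorem}\label{thm:known}
Let $\Gamma$ be a language and $\Gamma'$ a core of it.
\begin{enumerate}
\item The BLP solves $\Gamma$ if, and only if, $\Gamma$ has a symmetric binary fractional polymorphism.
\item Restricting an instance to the domain of $\Gamma'$ preserves its optimum.
\item If $\Gamma'$ has a symmetric binary fractional polymorphism, so does $\Gamma$.
\item An operation $\varphi$ lies in $\mathcal{S}(\Gamma)$ if, and only if, $\varphi\circ h$ is optimal whenever $h$ is an optimal assignment of an instance.
\end{enumerate}
\end{theorem}

The next statement is the usual way of simulating constants; compare~\cite{HKP14,TZ16}.

\begin{proposition}\label{prop:constants}
A core $\Gamma$ over $D$ has an instance $J$ with variable set $D$ such that the identity is optimal, and every optimal assignment is a permutation $\sigma$ with $f(\sigma(x))=f(x)$ for all $f\in\Gamma$ and all $x$.
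\end{proposition}
\begin{proof}
For each $\varphi\notin\mathcal{S}(\Gamma)$, take an instance with an optimal assignment $h$ such that $\varphi\circ h$ is not optimal, and rename each variable $v$ as $h(v)$. In the new instance the identity is optimal and $\varphi$ is not. Let $J$ be the sum of these instances. The identity is optimal for $J$, and all optimal assignments lie in $\mathcal{S}(\Gamma)$.

Now let $\sigma$ be drawn from a unary fractional polymorphism. It is always a permutation, so summing $\mathbb{E}f(\sigma(x))\le f(x)$ over $x$ shows that equality holds for each $x$. Hence
$\sum_x\mathbb{E}\,(f(\sigma(x))-f(x))^2=2\sum_x f(x)^2-2\sum_x f(x)^2=0$.
\end{proof}

We also need the Lov\'asz extension on a product of chains~\cite{Lov83,Top78,Bach19}. The \emph{monotone coupling} of distributions on linear orders is obtained by applying their quantile functions to one uniform sample from $[0,1)$.

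\begin{theorem}\label{thm:lovasz}
Let $f$ be a function on a product of finite linear orders. Suppose that in any two positions, with the others fixed,
\begin{equation}\label{eq:sub}
f(a,a')+f(b,b')\le f(a,b')+f(b,a')
\end{equation}
whenever $a\le b$ and $a'\le b'$. Then the monotone coupling minimizes $\mathbb{E}f$ among all distributions with given marginals. In particular, its cost is a convex piecewise linear function of the marginals.
\end{theorem}

\subsection{Lasserre Hierarchy}

A function $D^V\to\RR$ has \emph{degree} at most $t$ if it is a sum of functions that each depend on at most $t$ variables.

\begin{definition}
A \emph{pseudo-expectation of level $t$} on $D^V$ is a linear functional $\pE$ on the functions $D^V\to\RR$ with $\pE 1=1$ and $\pE p^2\ge0$ for all $p$ of degree at most $t$.

We write $\Las_t(I)$ for the infimum of $\pE\,\Val_I$ over those pseudo-expectations of level $t$ that induce a probability distribution on the assignments to each scope. We put
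\[
\gap_t(I)=\frac{\Opt(I)-\Las_t(I)}{\|I\|}.
\]
Finally, $L_\Gamma(n)$ is the least $t$ such that $\Las_t(I)=\Opt(I)$ for all instances with at most $n$ variables.
\end{definition}

An indicator is its own square, so $\pE$ induces a probability distribution on any $t$ variables. The condition on scopes is thus automatic once $t$ reaches the largest arity, and we then have the usual hierarchy, as in~\cite{TZ18}. Every level is at least as strong as the BLP. The formulation in~\cite{DW} has additional variables, and we return to it at the end of Section~\ref{sec:lower}.

\begin{theorem}\label{thm:sos}
The following hold over the Boolean domain.
\begin{enumerate}
\item \textup{\cite{Gri01a,Lau03}} For $t\ge1$ and $N=2t+1$ there is a pseudo-expectation of level $t$ on $\{0,1\}^N$ with $\pE\,(\sum_v\xi_v-N/2)^2=0$.
\item \textup{\cite{Gri01b,Sch08}} There are an integer $\Delta$ and a constant $c_0>0$ such that, for all large $k$, some system of $\Delta k$ parity equations on $k$ variables, with three variables each, has the following properties. No assignment satisfies more than $3/4$ of the equations. Some pseudo-expectation of level at least $c_0k$ gives value $1$ to the indicator of each equation.
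\item \textup{\cite{STKI17}} A nonnegative function of degree at most $r$ on $\{0,1\}^n$ is a sum of squares of functions of degree at most $\lceil (n+r-1)/2\rceil$.
\end{enumerate}
\end{theorem}

\subsection{Sections and Twists}

Let $\Gamma$ be a core over $D$. A \emph{binary section} is a function of $x$ and $y$ obtained from some $f\in\Gamma$ by filling each argument position with $x$, with $y$, or with an element of $D$. A \emph{unary section} uses $x$ only. Let $U\subseteq\RR^D$ be the convex cone generated by the unary sections and the constant functions.

Each $a\in D$ is the unique minimizer of some $u_a\in U$. Indeed, let $u_a(x)$ be the cost in $J$ of the identity with the variable $a$ reassigned to $x$. For $x\ne a$ this assignment is not a permutation, so it is not optimal.

\begin{definition}
A two-element set $\{a,b\}$ is an \emph{edge} if it is the set of minimizers of some $u\in U$. We then call $e=(a,b)$ an \emph{arc}, and $\bar e=(b,a)$ its reverse. Two arcs are \emph{linked}, written $(a,b)\sim(a',b')$, if some binary section $f$ satisfies
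\[
f(a,a')+f(b,b')<f(a,b')+f(b,a').
\]
A \emph{twist} of length $g$ is a sequence of arcs $e_0\sim e_1\sim\dots\sim e_g=\bar e_0$.

For any language $\Gamma$, let $g(\Gamma)$ be the least length of a twist in a core of $\Gamma$, or $\infty$ if there is none.
\end{definition}

The relation $\sim$ is symmetric, and $e\sim e'$ implies $\bar e\sim\bar e'$.

\begin{example}
Max-Cut is given by the function $[x=y]$ on $\{0,1\}$, and has the twist $(0,1)\sim(1,0)$. Three-terminal cut is given by $[x\ne y]$ on $\{0,1,2\}$ together with the functions $[x\neq a]$. It has the twist $(0,1)\sim(0,2)\sim(1,2)\sim(1,0)$.
\end{example}

\section{Main result}\label{sec:result}

Our main theorem bounds the level in terms of the shortest twist, and the shortest twist in terms of the domain.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ with the following property. Let $\Gamma$ be a language over a domain of size $d$. Either the BLP solves $\Gamma$, or $g=g(\Gamma)$ is at most $d+1$ and there is $\varepsilon>0$ such that:
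\begin{enumerate}
\item for every $t\ge2$, some instance $I$ with at most $d+g(2t+1)$ variables has $\gap_t(I)\ge\varepsilon/t^2$;
\item for all large $n$, some instance $I$ with at most $n$ variables and $\|I\|=O(n)$ has $\gap_t(I)\ge\varepsilon$ for all $t\le cn/g$.
\end{enumerate}
In particular, every hard language satisfies
\[
L_\Gamma(n)\ \ge\ \Big\lfloor\frac{n}{2d+2}\Big\rfloor\qquad\text{for all } n\ge 6(d+1).
\]
\end{theorem}

The last bound involves no constant depending on $\Gamma$, so it also applies when the language and the domain grow with $n$. The next theorem shows that it is close to best possible.

\begin{theorem}\label{thm:tight}
For every $d\ge2$ there is a hard language $\Gamma_d$ over a domain of size $d$, with $g(\Gamma_d)=d-1$, such that $L_{\Gamma_d}(n)\le\lfloor n/(d-1)\rfloor+2$. Moreover, for every $\delta>0$ and every instance $I$ with at most $n$ variables,
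\[
\gap_t(I)\le 6\exp\Big(-\frac{\delta^2n}{2d-2}\Big)
\qquad\text{whenever}\qquad t\ge\frac{(1+\delta)n}{2d-2}+2 .
\]
\end{theorem}

Thus the worst gap of $\Gamma_d$ drops from inverse polynomial to exponentially small at level $n/(2g)$, to first order. The ratio $1/(2g)$ between level and number of variables in Theorem~\ref{thm:main}(1) is therefore optimal for every value of $g$.

For two classes of languages we can say more. A language is \emph{conservative} if it contains all unary functions with values in $\{0,1\}$.

\begin{corollary}\label{cor:special}
Every hard language over $\{0,1\}$ with arities at most $r$ satisfies
\[
\lfloor (n-1)/2\rfloor\ \le\ L_\Gamma(n)\ \le\ \lceil (n+r-1)/2\rceil\qquad\text{for } n\ge7 .
\]
Every hard conservative language satisfies $L_\Gamma(n)\ge(n-d-5)/10$ for $n\ge d+25$.
\end{corollary}

The lower bounds follow from three lemmas. Most of the work goes into the first.

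\begin{lemma}\label{lem:criterion}
A core with no twist has a symmetric binary fractional polymorphism.
\end{lemma}

\begin{lemma}\label{lem:length}
If a core over $D$ has a twist, it has one of length at most $|D|+1$. If it is also conservative, it has one of length at most $5$.
\end{lemma}

\begin{lemma}\label{lem:express}
Let $\Gamma$ be a language over a domain of size $d$ with $g=g(\Gamma)$ finite. Let
\[
q(\xi)=\alpha_0+\sum_v\alpha_v\xi_v+\sum_{v<w}\beta_{vw}\xi_v\xi_w
\]
be a function on $\{0,1\}^N$ with integer coefficients and all $\beta_{vw}\ge0$. There is an instance $I$ with at most $d+gN$ variables and with $\|I\|=O(N+\sum_v|\alpha_v|+\sum_{v<w}\beta_{vw})$ such that
\[
\Opt(I)-\Las_t(I)\ \ge\ \min q-\pE q
\]
for every pseudo-expectation $\pE$ of level $t\ge2$ on $\{0,1\}^N$. The implied constant depends only on $\Gamma$.
\end{lemma}

Lemmas~\ref{lem:criterion} and~\ref{lem:length} are proved in Section~\ref{sec:twists}, and Lemma~\ref{lem:express} in Section~\ref{sec:express}.

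\section{Twists in finite-valued CSPs}\label{sec:twists}

In the first three subsections, $\Gamma$ is a core over $D$ with no twist. We order $D$ and extend each $f\in\Gamma$ to distributions supported on chains. We then join any two elements of $D$ by a path of such distributions, in such a way that the extension is convex on every product of these paths. The midpoints of the paths give the fractional polymorphism.

\subsection{Ordering the Domain}

Reversal permutes the connected components of the graph $\sim$, and it fixes none of them since there is no twist. Choose one component from each pair, and call the arcs in the chosen components \emph{positive}. Each edge has exactly one positive arc. If $(a,b)$ and $(a',b')$ are positive, then $(a,b)$ is not linked to $(b',a')$. Hence every binary section satisfies~\eqref{eq:sub} on positive arcs.

Let $\Lambda$ be the set of those $\ell$ in the linear span of $U$ with $\ell(b)\le\ell(a)$ for all positive arcs $(a,b)$. Define a preorder on $D$ by
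\[
a\preceq b\quad\Longleftrightarrow\quad \ell(b)\le\ell(a)\ \text{ for all }\ell\in\Lambda .
\]
The two elements of any edge are comparable. A \emph{chain} is a set of pairwise comparable elements. A function $\ell$ on $D$ is \emph{antitone} if $a\preceq b$ implies $\ell(b)\le\ell(a)$.

\begin{proposition}\label{prop:differences}
Every binary section satisfies~\eqref{eq:sub} whenever $a\preceq b$ and $a'\preceq b'$. Consequently, if $f\in\Gamma$ and $y\preceq y'$ are tuples filling all positions of $f$ but one, then $f(\cdot,y')-f(\cdot,y)$ is antitone.
\end{proposition}
\begin{proof}
Let $f$ be a binary section and $a\preceq b$. For each positive arc $(z,z')$ the function $f(\cdot,z')-f(\cdot,z)$ lies in $\Lambda$, so
$f(b,z')-f(b,z)\le f(a,z')-f(a,z)$.
These inequalities say that $f(b,\cdot)-f(a,\cdot)$ lies in $\Lambda$. Comparing its values at $a'\preceq b'$ gives~\eqref{eq:sub}. The second claim follows by changing $y$ into $y'$ one position at a time.
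\end{proof}

Next we need a form of monotone comparative statics~\cite{Top78} that does not assume a lattice. The idea of deriving it from the directions of edges is familiar from the theory of demand types~\cite{BK19}.

\begin{proposition}\label{prop:statics}
Let $\ell$ and $\ell'$ be antitone.
\begin{enumerate}
\item If $u$ and $u+\ell$ lie in $U$ and have unique minimizers $a$ and $b$ respectively, then $a\preceq b$.
\item If $u$, $u+\ell$, $u+\ell'$ and $u+\ell+\ell'$ lie in $U$, then
\[
\min u+\min(u+\ell+\ell')\le\min(u+\ell)+\min(u+\ell').
\]
\end{enumerate}
\end{proposition}
\begin{proof}
Let $E$ be the span of $U$, and view the elements of $D$ as linear functionals on $E$. Because of the functions $u_a$, they are distinct and none is a convex combination of others. So no three are collinear. The members of $E$ that take equal values at two given elements therefore form a hyperplane, and those that take equal values at three form a subspace of codimension two. Call a line in $E$ \emph{generic} if it lies in none of these hyperplanes and misses all of these subspaces. The translations that fail to make a given line generic lie in finitely many proper affine subspaces. As $U$ is a cone with interior in $E$, finitely many lines can be made generic by adding one arbitrarily small member of $U$.

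Both claims are trivial if $\ell=0$, so assume otherwise. For (1), perturb $u$ in this way so that the line $u+s\ell$ is generic and the minimizers at $s=0$ and $s=1$ are unchanged. For $s\in[0,1]$ we have $u+s\ell\in U$. Its minimizer changes at finitely many values of $s$. At a change from $z$ to $z'$, these are the only minimizers, so $\{z,z'\}$ is an edge. Also $\ell(z')<\ell(z)$, which excludes $z'\preceq z$. Hence $z\preceq z'$, and transitivity gives $a\preceq b$.

For (2), by continuity we may assume that the lines $u+s\ell$ and $u+\ell'+s\ell$ are generic. For all but finitely many $s\in[0,1]$ they have unique minimizers $z(s)$ and $z'(s)$, and $z(s)\preceq z'(s)$ by (1). Thus
\begin{align*}
\min(u+\ell+\ell')-\min(u+\ell')&=\int_0^1\ell(z'(s))\,ds\\
&\le\int_0^1\ell(z(s))\,ds=\min(u+\ell)-\min u.\qedhere
\end{align*}
\end{proof}

An \emph{envelope} is a pointwise minimum $\min(w_1,\dots,w_k)$, where each $w_j$ lies in $U$ and each $w_{j+1}-w_j$ is antitone. Every member of $U$ is an envelope. Envelopes may single out pairs that are not edges, but these pairs are still comparable.

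\begin{proposition}\label{prop:envelopes}
If a nonnegative combination $u$ of envelopes has exactly two minimizers $a$ and $b$, then $a$ and $b$ are comparable.
\end{proposition}
\begin{proof}
Write $u=\min_j u^j$, where the index vector $j$ selects one term of each envelope and $u^j\in U$ is the corresponding combination. If $j\le j'$, then $u^{j'}-u^j$ is antitone. Also $u^{j\wedge j'}+u^{j\vee j'}=u^j+u^{j'}$ for all $j,j'$, where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum.

Choose $j,j'$ with $u^j(a)=u^{j'}(b)=\min u$. Proposition~\ref{prop:statics}(2) gives $\min u^{j\wedge j'}+\min u^{j\vee j'}\le2\min u$, so $\min u^{j\wedge j'}=\min u$. The minimizers of $u^j$, $u^{j'}$ and $u^{j\wedge j'}$ therefore all lie in $\{a,b\}$. If one of these functions has two minimizers, then $\{a,b\}$ is an edge. Otherwise, by symmetry, let $a$ be the unique minimizer of $u^{j\wedge j'}$. Proposition~\ref{prop:statics}(1), applied to $u^{j\wedge j'}$ and $u^{j'}$, gives $a\preceq b$.
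\end{proof}

\subsection{Extending the Functions}

A \emph{ladder} is a map $X:[0,1)\to D$ that takes each of its values on an interval $[s,s')$ and satisfies $X(s)\preceq X(s')$ whenever $s\le s'$. Every distribution supported on a chain is the law of a ladder at a uniform point. For $f\in\Gamma$ of arity $r$, put
\[
\hat f(X_1,\dots,X_r)=\int_0^1 f(X_1(s),\dots,X_r(s))\,ds .
\]

\begin{proposition}\label{prop:support}
There is a finite set $\W$ of envelopes with the following property. For all $f\in\Gamma$, all ladders $X_1,\dots,X_r$ and each position $i$, there are $w\in\W$ and $\kappa\in\RR$ such that
\[
\hat f(X_1,\dots,X_{i-1},Y,X_{i+1},\dots,X_r)\ \ge\ \kappa+\int_0^1 w(Y(s))\,ds
\]
for every ladder $Y$, with equality for $Y=X_i$.
\end{proposition}
\begin{proof}
Let $A_1,\dots,A_k$ be the maximal intervals on which all the given ladders are constant, from left to right. On $A_j$, let $z_j$ be the value of $X_i$, and let $v_j$ be the unary section obtained by inserting the values of the other ladders in $f$. Define
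\[
\kappa_1=0,\qquad \kappa_{j+1}=\kappa_j+v_{j+1}(z_j)-v_j(z_j),\qquad w_j=v_j-\kappa_j .
\]
By Proposition~\ref{prop:differences}, $w_{j+1}-w_j$ is antitone, so $w=\min_jw_j$ is an envelope. This difference vanishes at $z_j$. It is therefore nonnegative at $z_m$ for $m\le j$, and nonpositive at $z_m$ for $m>j$. It follows that $w(z_m)=w_m(z_m)$ for every $m$.

Integrate $v_j(Y(s))\ge\kappa_j+w(Y(s))$ over $A_j$ and sum over $j$. This gives the inequality, with $\kappa=\sum_j|A_j|\kappa_j$, and equality holds for $Y=X_i$. Finally, $w$ is determined by $f$, $i$ and a sequence of distinct tuples in $D^r$, so only finitely many envelopes arise.
\end{proof}

Add all unary sections to $\W$, and define
\[
\pi:D\to\RR^{\W},\qquad \pi(a)=(w(a))_{w\in\W},\qquad Q=\conv\,\pi(D).
\]
The \emph{mean} of a ladder $X$ is $\int_0^1\pi(X(s))\,ds$. Proposition~\ref{prop:support} shows that replacing one ladder by another with the same mean cannot decrease $\hat f$. By symmetry it cannot increase it either. So \emph{$\hat f$ depends only on the means of its arguments}.

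A \emph{lower face} of $Q$ is the set of minimizers of a linear function whose coefficients are all strictly positive. Every nonempty face of a lower face is a lower face, by a small perturbation of the coefficients. Let $M$ be the union of the lower faces. It is closed, and by linear programming duality it is the set of coordinatewise minimal points of $Q$. The functions $u_a$ show that the points $\pi(a)$ are distinct vertices of $Q$ and belong to $M$.

\begin{proposition}\label{prop:chains}
Every point of $M$ lies in $\conv\,\pi(C)$ for some chain $C$.
\end{proposition}
\begin{proof}
We identify $a$ with $\pi(a)$. Let $F$ be a lower face. A one-dimensional face of $F$ contains exactly two elements of $D$, and they are comparable by Proposition~\ref{prop:envelopes}.

We claim that $F$ has a vertex $a$ with $b\preceq a$ for all its vertices $b$. Choose finitely many $\ell_1,\dots,\ell_m\in\Lambda$ that define $\preceq$. They extend to affine functions on $Q$, since $\W$ contains the unary sections. Let $a$ be a vertex of $F$ minimizing $\sum_j\ell_j$, and let $b$ be a neighbour of $a$ in $F$. As $a$ and $b$ are comparable, the numbers $\ell_j(b)-\ell_j(a)$ are all nonnegative or all nonpositive. Their sum is nonnegative, so all are nonnegative. Thus no neighbour improves on $a$ for any $\ell_j$. Hence $a$ minimizes each $\ell_j$ on $F$, which proves the claim.

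Now use induction on the dimension of $F$. Any point $p\ne a$ of $F$ is a convex combination of $a$ and a point in a proper face of $F$. By induction the latter is a convex combination of a chain of vertices of that face. Adding $a$ keeps it a chain.
\end{proof}

\subsection{Convex Paths}

\begin{proposition}\label{prop:paths}
For all $a,b\in D$ there is a continuous path $\gamma:[0,1]\to M$ from $\pi(a)$ to $\pi(b)$ such that:
\begin{enumerate}
\item every coordinate of $\gamma$ is a convex function;
\item $[0,1]$ splits into finitely many closed intervals, on each of which $\gamma$ is affine and stays in $\conv\,\pi(C)$ for a single chain $C$.
\end{enumerate}
\end{proposition}
\begin{proof}
For $p\in Q$, let $R(p)$ be the set of points of $\{p'\in Q: p'\le p\}$ with least coordinate sum. It is a nonempty convex subset of $M$. The least sum is the value of a linear program with right-hand side $p$, so it is continuous on $Q$. Hence $R$ has a closed graph.

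Fix $m\ge2$, and put $p_0=\pi(a)$ and $p_m=\pi(b)$. Kakutani's fixed point theorem on $Q^{m-1}$ gives points with
\[
p_j\in R\big(\tfrac12(p_{j-1}+p_{j+1})\big)\qquad(0<j<m).
\]
Let $\gamma_m$ interpolate linearly between the values $\gamma_m(j/m)=p_j\in M$. Its coordinates are convex, since $2p_j\le p_{j-1}+p_{j+1}$.

Uniformly bounded convex functions are uniformly Lipschitz on compact subsets of $(0,1)$. So along some sequence of powers of two, $\gamma_m$ converges pointwise to a map $\gamma$ with convex coordinates. This map is continuous on $(0,1)$ and lies in $M$ at dyadic points, hence everywhere. By convexity its limit at $0$ exists and is at most $\pi(a)$. Since $\pi(a)$ is minimal in $Q$, the limit equals $\pi(a)$. The same holds at $1$.

Let $F$ be a lower face, defined by a strictly positive vector $\alpha$. The function $\langle\alpha,\gamma\rangle$ is convex, so $\gamma^{-1}(F)$ is empty or a closed interval. On this interval a positive combination of the convex coordinates is constant, so each coordinate is affine. There are finitely many faces, and therefore $\gamma$ is piecewise affine. By Proposition~\ref{prop:chains}, each affine piece is covered by the finitely many polytopes $\conv\,\pi(C)$. Subdividing further gives (2).
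\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:criterion}]
Choose such paths $\gamma_{ab}$ so that $\gamma_{ba}(\theta)=\gamma_{ab}(1-\theta)$, taking $\gamma_{aa}$ constant. Fix $f\in\Gamma$ and $x,y\in D^r$. Define $G:[0,1]^r\to\RR$ by
\[
G(\theta_1,\dots,\theta_r)=\hat f(X_1,\dots,X_r),
\]
where $X_i$ is any ladder with mean $\gamma_{x_iy_i}(\theta_i)$. Such ladders exist by Proposition~\ref{prop:chains}, and their choice does not matter. We show in three steps that $G$ is convex.

First, the intervals of Proposition~\ref{prop:paths}(2) divide $[0,1]^r$ into a grid of boxes. On one box we may take the law of $X_i$ to be supported on a fixed chain, listed in a fixed increasing order, and to depend affinely on $\theta_i$. By Proposition~\ref{prop:differences} and Theorem~\ref{thm:lovasz}, $G$ is convex and piecewise linear on each closed box. In particular it is continuous.

Second, $G$ is convex in each variable separately. Fix all variables but $\theta_i$. For each value of $\theta_i$, Proposition~\ref{prop:support} gives a lower bound on $G$ that is tight at that value and consists of a constant plus a coordinate of $\gamma_{x_iy_i}$. So $G$ is a supremum of convex functions of $\theta_i$.

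Third, take a finite arrangement of hyperplanes, including those of the grid, such that $G$ is affine on each of its cells within the cube. By continuity it suffices to prove convexity along segments in the open cube that cross the hyperplanes one at a time, and it suffices to do so near each crossing. A crossing inside a box is covered by the first step. At a crossing of a grid hyperplane $\theta_i=\tau$, the affine functions on the two sides agree on the hyperplane. So the one for $\theta_i>\tau$ exceeds the other by $\lambda(\theta_i-\tau)$ for some $\lambda$. The second step gives $\lambda\ge0$. Near the crossing, $G$ is therefore the maximum of the two affine functions, and is convex.

Now choose ladders $X_{ab}=X_{ba}$ with mean $\gamma_{ab}(1/2)$. For $s$ uniform in $[0,1)$, let $\varphi(a,b)=X_{ab}(s)$. This random operation is symmetric and does not depend on $f$, $x$ or $y$. It satisfies
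\[
\mathbb{E}f(\varphi(x,y))=G(\tfrac12,\dots,\tfrac12)\le\frac{G(0,\dots,0)+G(1,\dots,1)}2=\frac{f(x)+f(y)}2 .
\]
These conditions are linear in the probabilities, with rational coefficients, so the probabilities may also be taken rational.
\end{proof}

\subsection{Short Twists}

\begin{proof}[Proof of Lemma~\ref{lem:length}]
Let $e_0\sim\dots\sim e_g=\bar e_0$ be a shortest twist, with $e_i=(a_i,b_i)$, and let the section $f_i$ witness $e_i\sim e_{i+1}$. Put $\ell_i=f_i(b_i,\cdot)-f_i(a_i,\cdot)$. For an arc $e=(a,b)$, write $\ell_i(e)=\ell_i(b)-\ell_i(a)$. Then $\ell_i(e_{i+1})<0$. In general, $\ell_i(e)<0$ implies $e_i\sim e$, and $\ell_i(e)>0$ implies $e_i\sim\bar e$.

Let $i+2\le j\le g-2$. A link $e_i\sim e_j$ would shorten the twist. A link $e_i\sim\bar e_j$ would give the twist $e_i\sim\dots\sim e_j\sim\bar e_i$, of length $j-i+1<g$. Hence $\ell_i(e_j)=0$. The matrix $(\ell_i(e_j))$ with $0\le i\le g-3$ and $1\le j\le g-2$ is thus triangular with nonzero diagonal. So $\ell_0,\dots,\ell_{g-3}$ are linearly independent modulo the constant functions, and $g-2\le|D|-1$.

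Suppose now that the language is conservative and $g\ge6$. Every pair of elements is an edge. The pairs on which $\ell_0$ is not constant form a connected graph on $D$, and $\ell_3$ is not constant. So some arc $e$ has $\ell_0(e)<0$ and $\ell_3(e)\ne0$. If $e\sim e_3$, then $e_0\sim e\sim e_3$ shortens the twist. Otherwise $e_0\sim e_1\sim e_2\sim e_3\sim\bar e\sim\bar e_0$ is a twist of length $5$. Both cases contradict the choice of $g$.
\end{proof}

\section{Expressing quadratic programs}\label{sec:express}

We represent each Boolean variable by one copy of a twist, cut open at its last link. That link is then used between different copies, so that quadratic terms need no further variables.

\begin{proof}[Proof of Lemma~\ref{lem:express}]
By Theorem~\ref{thm:known}(2) we may assume that $\Gamma$ is a core over a domain $D$ with $|D|\le d$, since enlarging the domain cannot increase $\Las_t$. Take a twist of length $g$, with arcs $(a_i,b_i)$ and sections $f_i$ as above. For the moment we allow sections as constraints.

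Introduce variables $x_{v,i}$ for $1\le v\le N$ and $0\le i<g$. An assignment is \emph{proper} if $x_{v,i}\in\{a_i,b_i\}$ for all $v,i$. We describe it by the bits $\xi_{v,i}=[x_{v,i}=b_i]$. On proper assignments, and up to additive constants:
\begin{itemize}
\item $u_{a_i}(x_{v,i})$ and $u_{b_i}(x_{v,i})$ are positive multiples of $\xi_{v,i}$ and $-\xi_{v,i}$;
\item for $i<g-1$, $f_i(x_{v,i},x_{v,i+1})$ is a negative multiple of $\xi_{v,i}\xi_{v,i+1}$ plus linear terms;
\item for $v\neq w$, $f_{g-1}(x_{v,g-1},x_{w,0})$ is a positive multiple of $\xi_{v,g-1}\xi_{w,0}$ plus linear terms, because $(a_g,b_g)=(b_0,a_0)$.
\end{itemize}
Let $m_v$ be $1+|\alpha_v|$ plus the sum of the quadratic coefficients of $q$ involving $v$, and put
\[
\tilde q=\alpha_0+\sum_v\alpha_v\xi_{v,0}+\sum_{v<w}\beta_{vw}\,\xi_{v,g-1}\xi_{w,0}+\sum_v m_v\sum_{i<g-1}(\xi_{v,i}-\xi_{v,i+1})^2 .
\]
For some integer $K\ge1$ depending only on $\Gamma$, we obtain an instance whose cost on proper assignments is $K\tilde q$ plus a constant. The constraints on $x_{v,i}$ have total weight $O(m_v)$. Replacing all bits $\xi_{v,i}$ of one $v$ by $\xi_{v,0}$ never increases $\tilde q$, so $\min\tilde q=\min q$.

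The edge $\{a_i,b_i\}$ is the set of minimizers of a nonnegative combination of unary sections. This is a rational linear condition on the coefficients, so we may take them to be integers. Add a large enough multiple of this combination on $x_{v,i}$, of weight $O(m_v)$. Changing an improper value to $a_i$ then lowers the cost, so all optimal assignments are proper.

Finally, replace each constant $a\in D$ in a scope by a new variable $z_a$. On these variables add the instance $J$ of Proposition~\ref{prop:constants}, multiplied by a weight $O(\sum_v m_v)$ large enough that every optimal assignment $h$ is optimal on $J$. Then $\sigma(a)=h(z_a)$ is a permutation preserving all functions of $\Gamma$. So $\sigma^{-1}\circ h$ is also optimal, and it sets $z_a=a$. Call the resulting instance $I$. It has the stated size and weight.

For $\xi\in\{0,1\}^N$, let $h_\xi$ be the proper assignment with $z_a=a$ and $\xi_{v,i}=\xi_v$. We have shown that, for some constant $K'$,
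\[
\Val_I(h_\xi)=Kq(\xi)+K',\qquad \Opt(I)=K\min q+K'.
\]
Under $h_\xi$, each variable of $I$ depends on at most one bit of $\xi$, and each scope on at most two. Therefore $p\mapsto\pE\,p(h_\xi)$ is a pseudo-expectation of level $t$, and for $t\ge2$ it induces a distribution on every scope. Hence $\Opt(I)-\Las_t(I)\ge K(\min q-\pE q)$. The left side is nonnegative and $K\ge1$, so the lemma follows.
\end{proof}

\section{Lasserre lower bounds}\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Gamma$ be hard. By Theorem~\ref{thm:known} and Lemma~\ref{lem:criterion}, its core has a twist. By Lemma~\ref{lem:length}, $g\le d+1$.

For (1), let $N=2t+1$ and
\[
q(\xi)=\Big(\sum_v\xi_v-\frac N2\Big)^2-\frac{N^2}4=(1-N)\sum_v\xi_v+2\sum_{v<w}\xi_v\xi_w .
\]
As $N$ is odd, Theorem~\ref{thm:sos}(1) gives $\min q-\pE q=1/4$. The instance of Lemma~\ref{lem:express} has weight $O(t^2)$, which proves (1).

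For the final bound, let $n\ge6(d+1)$ and $t=\lfloor n/(2d+2)\rfloor-1$. Then $t\ge2$ and $d+g(2t+1)<(2d+2)(t+1)\le n$. So $L_\Gamma(n)>t$.

For (2), take the system of Theorem~\ref{thm:sos}(2). Introduce bits $\xi_{z,0}$ and $\xi_{z,1}$ for each of its variables $z$. For each equation $e$ and each of its four solutions $\sigma$, introduce a bit $\xi_{e,\sigma}$. This makes $N=(2+4\Delta)k$ bits. Let $q=\sum_e q_e$, where
\[
q_e=\sum_\sigma\xi_{e,\sigma}\Big(\sum_{z\in e}\xi_{z,1-\sigma(z)}-1\Big)+4\sum_{z\in e}(\xi_{z,0}+\xi_{z,1}-1)^2 .
\]
All quadratic coefficients are nonnegative.

Given $\xi$, assign the value $\xi_{z,1}$ to each $z$. If $\xi_{z,0}=\xi_{z,1}$ for some $z\in e$, then $q_e\ge-4+4=0$. Otherwise the first sum over $z$ is the Hamming distance between $\sigma$ and the assignment on $e$. In either case $q_e\ge-[e\text{ is satisfied}]$, and so $\min q\ge-\frac34\Delta k$.

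Conversely, given an assignment $x$, put $\xi_{z,b}=[x(z)=b]$ and $\xi_{e,\sigma}=[x|_e=\sigma]$. These functions of $x$ have degree at most $3$, and they make $q_e$ equal to $-[e\text{ is satisfied}]$. Substituting them gives a pseudo-expectation of level $\lfloor c_0k/3\rfloor$ on $\{0,1\}^N$ with $\pE q=-\Delta k$.

Take $k=\lfloor (n-d)/(g(2+4\Delta))\rfloor$. Lemma~\ref{lem:express} gives an instance with at most $n$ variables and weight $O(k)$, whose optimum exceeds its value at this level by at least $\Delta k/4$. This proves (2), with $c=c_0/(8+16\Delta)$.
\end{proof}

The proof of (1) used only that $g$ is finite. So a language is hard \emph{if, and only if,} its core has a twist.

\begin{proof}[Proof of Corollary~\ref{cor:special}]
A Boolean core has at most two arcs, so a hard Boolean language has $g=1$. Apply Theorem~\ref{thm:main}(1) with $t=\lfloor(n-3)/2\rfloor$. For the upper bound, apply Theorem~\ref{thm:sos}(3) to $\Val_I-\Opt(I)$.

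A conservative language is a core. If it is hard, then $g\le5$ by Lemma~\ref{lem:length}, and we take $t=\lfloor(n-d-5)/10\rfloor$.
\end{proof}

\begin{remark*}\upshape
In~\cite{DW} the hierarchy is applied to a 0--1 program that also has a variable for each assignment to a scope. Under $h_\xi$, every variable of that program is a 0--1 function of at most two bits, and its equations hold identically. Give each product of these variables its value under $\pE$. The slack matrices of the equations then vanish. The moment matrix and the slack matrices of the bounds are positive semidefinite at level $t'$ whenever $2(t'+1)\le t$. Our gaps at level $t$ thus hold in that formulation at level $\lfloor t/2\rfloor-1$. The programs arising in Theorem~\ref{thm:main}(2) have $O(n)$ variables in all, so that statement contains the dichotomy of~\cite{DW}.
\end{remark*}

\section{Lasserre upper bounds}\label{sec:upper}

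Let $k=d-1$ and $D=\{0,1,\dots,k\}$. The language $\Gamma_d$ consists of
\begin{align*}
u_0(x)&=[x\ne0],\\
u_i(x)&=1+[x\ne0]-2[x=i] &&(1\le i\le k),\\
f_i(x,y)&=[x\ne0]+[y\ne0]-[x=i][y=i+1] &&(1\le i<k),\\
f_k(x,y)&=[x\ne0]+[y\ne0]+[x=k][y=1].
\end{align*}
All values lie between $0$ and $3$. Each $u_a$ has the unique minimizer $a$, so $\Gamma_d$ is a core. The minimizers of $u_0+u_i$ are $0$ and $i$, and the functions $f_i$ witness the twist
\[
(0,1)\sim(0,2)\sim\dots\sim(0,k)\sim(1,0).
\]
Hence $\Gamma_d$ is hard and $g(\Gamma_d)\le k$.

We round a Lasserre solution in three steps. The first confines each variable to one edge, in the spirit of persistence for $k$-submodular functions~\cite{IWY16}. The second fixes the variables of the least used edge, by means of the polynomials behind van Dam's oracle interrogation algorithm~\cite{vD98}. This breaks the twist, and the third step solves what remains.

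\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Let $I$ have at most $n$ variables, and let $\pE$ be a pseudo-expectation of level $t=m+2$ with $m\ge0$.

\emph{Step 1.} Suppose that a variable $x_v$ takes two distinct nonzero values $a$ and $b$ with positive probabilities $p_a$ and $p_b$. Let $\theta=\min(p_a,p_b)$. Change $a$ to $0$ with probability $\theta/p_a$, and change $b$ to $0$ with probability $\theta/p_b$. This is a convex combination of maps $D\to D$ applied to $x_v$, so it preserves the level.

Setting an argument to $0$ never increases $u_0$ or any $f_i$. For $i\ge1$, the expected value of $u_i(x_v)$ changes by $\theta(2u_i(0)-u_i(a)-u_i(b))\le0$. So the objective does not increase, and $x_v$ loses a nonzero value. After finitely many such changes, each variable has a \emph{type} $i\in\{1,\dots,k\}$ such that it lies in $\{0,i\}$ with probability one.

\emph{Step 2.} Let $j$ be the least frequent type, and let $S$ be the set of variables of that type. Then $s=|S|\le n/k$. Put $\xi_v=[x_v\ne0]$ and $B=\sum_{i\le m}\binom si$. For $y\in\{0,1\}^S$, define
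\[
K_y=\frac1{2^sB}\Big(\sum_{T\subseteq S,\ |T|\le m}\ \prod_{v\in T}(-1)^{\xi_v+y_v}\Big)^2 .
\]
Parseval's identity gives $\sum_yK_y=1$. When $\xi$ agrees with $y$ on $S$ we have $K_y=1-\eta$, where $\eta=1-B/2^s$.

Let $P$ be the indicator of an assignment to at most two variables. Then $K_yP$ is the square of a function of degree at most $t$, so $\pE[K_yP]\ge0$. These numbers define joint distributions of $y$ and any two variables. The distributions are consistent with each other, and they extend those induced by $\pE$.

The function $K_y$ depends only on the sum of $\xi|_S$ and $y$ modulo $2$. For $v\in S$, the function $\sum_yK_y[\xi_v\ne y_v]$ is therefore constant, and its value is at most $\eta$. So $\xi_v\ne y_v$ has probability at most $\eta$. Replace each $x_v$ with $v\in S$ by $j\cdot y_v$. A scope has at most two variables, so the total expected cost rises by at most $6\eta\|I\|$.

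\emph{Step 3.} Condition on a value of $y$ for which the total expected cost is at most its average. The variables in $S$ are now constants. Order the two values of a variable of type $i$ by putting $0$ first if $i<j$, and $0$ last if $i>j$.

A constraint on two distinct remaining variables is a sum of unary functions on their possible values, except in two cases. It may be $f_i$ on types $i$ and $i+1$. Then the two variables are ordered alike, and the product term is negative. Or it may be $f_k$ on types $k$ and $1$. Then they are ordered oppositely, and the product term is positive. In all cases~\eqref{eq:sub} holds. By Theorem~\ref{thm:lovasz}, the monotone coupling of the conditional marginals does not increase the expected cost of any constraint. This coupling is a distribution on assignments, so
\[
\Opt(I)\le\pE\,\Val_I+6\eta\|I\|,\qquad\text{and hence}\qquad \gap_t(I)\le6\eta .
\]

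It remains to bound $\eta$, which is the probability that more than $m$ of $s$ fair coins show heads. For $m=\lfloor n/k\rfloor$ it is zero. If $m\ge(1+\delta)n/(2k)$, then $m-s/2\ge\delta n/(2k)$, and Hoeffding's inequality gives $\eta\le\exp(-\delta^2n/(2k))$. This proves both bounds. Finally, $g(\Gamma_d)<k$ would contradict the second bound by Theorem~\ref{thm:main}(1), so $g(\Gamma_d)=d-1$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

A finite-valued language over $d$ elements is either solved by its basic linear program or requires about $n/(2d)$ levels of the Lasserre hierarchy, and for some languages that many levels bring the gap down to an exponentially small one. The two cases are told apart by an orientability condition on the unary and binary sections of the core.

Two questions remain. For $d\ge3$ we have not shown that the exponentially small gap in Theorem~\ref{thm:tight} vanishes near level $n/(2d-2)$. For exact solution with unrestricted weights, our bounds on the best constant therefore differ by a factor of about two. Also, outside the Boolean case our upper bounds concern the particular languages $\Gamma_d$. It would be interesting to know whether $L_\Gamma(n)/n$ converges for every language, and how closely the graph of linked arcs determines the limit.

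\end{document}
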